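# Exact Sequential Calibration of Binary Classifiers in Sublinear Time: Possible with Two Scores, Hard with Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the calibration of a binary classifier from several score outputs. The goal is a monotone mapping that exactly minimizes the weighted classification error, or any linear loss, on a changing set of $N$ samples. With one score, this takes logarithmic time per sample. We determine for how many scores a polynomial saving over recomputation is possible. For two scores and arbitrary real losses, we give a randomized algorithm with $\tilde O(N^{3/4})$ amortized time per insertion or deletion. For the unweighted classification error, a deterministic variant needs $\tilde O(\sqrt N)$. For three or more scores, we show that general linear losses require $N^{1-o(1)}$ time per sample under the Strong Exponential Time Hypothesis. The main tool is a counting theorem: one update can change every entry of the underlying dynamic program, but a long sequence of updates produces few distinct entries. As a consequence, we also maintain a heaviest increasing subsequence exactly in sublinear time.

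## I. Introduction

### A. Preliminaries

A classifier usually produces a score, which must be calibrated before it can be used in a decision. A standard approach fits a monotone mapping from scores to probabilities [2]. When labeled samples keep arriving, this mapping has to be updated.

Gokcesu and Gokcesu [1] showed that the classification error, its weighted versions and all other linear losses are minimized by a threshold. They also maintain an optimal threshold in $O(\log N)$ time per sample.

### B. Calibration with Several Scores

Often several classifiers score the same sample. It is then natural to require monotonicity in each score [3]. The optimal mapping is still hard, but its boundary is no longer a single number. With two scores it is a staircase with up to $N$ steps, and one new sample can move all of them. We ask whether an exact update can nevertheless be faster than solving the problem again.

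### C. Literature Review

*1) One score:* The threshold is maintained in [1] by merging adjacent sets in a tree. Tatti [4] maintains the whole ROC convex hull in $O(\log^2N)$ time, using the method of Overmars and van Leeuwen [5].

*2) Batch algorithms:* With two scores, a staircase dynamic program solves the batch problem in near-linear time [6], [7]. For any fixed number of scores, the problem is a minimum cut [8] in a graph of near-linear size [9]. For polynomially bounded integer losses, it therefore takes $N^{1+o(1)}$ time [10]. To our knowledge, no exact sublinear update time has been published for two scores.

*3) Increasing subsequences:* The two-score problem contains the dynamic heaviest increasing subsequence problem (Corollary 2). For unit weights, Kociumaka and Seddighin [11] obtain $\tilde O(N^{2/3})$ update time. For general weights, Gawrychowski and Janczewski [12] rule out $O(N^{1/2-\epsilon})$ under the all-pairs shortest paths (APSP) conjecture. We know of no earlier sublinear exact algorithm for general weights.

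*4) Monge matrices:* A staircase is a path in a planar grid. Dynamic planar methods [13] do not apply directly, because this grid has $N^2$ vertices. Tiskin [14] represents the relevant distance matrices in linear space for unit weights. Russo [15] and Gawrychowski, Gorbachev and Kociumaka [16] multiply general Monge matrices that have few nonzero mixed differences. The size bound of [16] loses a constant factor at every level of merging, so it does not give near-linear size for arbitrary weights.

### D. Contributions

The table gives the amortized time per operation.

| Scores | Losses | Upper bound | Conditional lower bound |
|---|---|---|---|
| 1 | real | $O(\log N)$ [1] | |
| 2 | integers in $[-W,W]$, $W\le N$ | $\tilde O(\sqrt{WN})$ (Theorem 3) | |
| 2 | real | $\tilde O(N^{3/4})$ (Theorem 4) | $N^{1/2-o(1)}$, via [12] |
| $\ge3$ | integers of size $O(N)$ | $N^{1+o(1)}$ [8]–[10] | $N^{1-o(1)}$ (Theorem 5) |

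Thus, under the stated hypothesis, general linear losses admit a polynomial saving exactly when there are at most two scores. The best exponent for two scores remains open between $1/2$ and $3/4$.

The new ingredients are the counting theorem of Section III and the library of partial solutions of Section V. The counting theorem was inspired by Klein's observation that an edge changes its status only a constant number of times as a source moves around a face [17]. We also use known tools: tree descent [5], sparse Monge tables [14]–[16], reuse of computed subtrees [18], and random fingerprints [19].

## II. Optimal Monotone Transform for Two Scores is a Staircase

### A. Problem Definition

**Definition 1.** A sample is a pair $(x,z)$ of a score vector $x\in\mathbb R^d$ and a loss $z\in\mathbb R$. Given a multiset of samples, we minimize

$$\sum_{(x,z)}z\,C(x)$$

over all $C:\mathbb R^d\to[0,1]$ that are nondecreasing in each coordinate. In the sequential problem, samples are inserted and deleted. After each operation we report the minimum loss, and we must be able to evaluate a minimizer at any point.

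For a label $y\in\{0,1\}$, the classification error corresponds to $z=1-2y$. A class weight $\alpha$ and a sample weight $\beta$ give $z=\beta(1-(\alpha+1)y)$, as in [1]. Samples with $z=0$ are ignored.

**Assumption 1.** We start with no samples and hold at most $N$ at any time. There are $T\ge N$ operations, chosen independently of our random bits. Additions, subtractions and comparisons take unit time. The notation $\tilde O$ hides powers of $\log N$.

### B. Optimality of Staircases

**Lemma 1.** Some minimizer takes only the values $0$ and $1$.

*Proof.* We have $C=\int_0^1\mathbf 1[C>t]\,dt$. Each integrand is monotone, and the loss is linear. ∎

**Definition 2.** Let $n$ be a power of two. The grid has columns $1,\dots,n$ and rows $1,\dots,n-1$. Each cell $(i,r)$ has a weight $w(i,r)$. A *path* $P$ assigns a height $P(i)\in\{0,\dots,n-1\}$ to each column, nondecreasing in $i$. The cell $(i,r)$ is *below* $P$ if $r\le P(i)$. The *cost* of $P$ is the total weight below it.

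**Lemma 2.** For $d=2$, the sequential problem reduces to maintaining a minimum-cost path in a grid with $n=O(N)$ and at most one nonzero cell per column. Each operation causes $O(\log^2N)$ amortized cell updates, each of which places or removes one sample.

*Proof.* Sort the samples lexicographically by $(x_1,x_2,z)$ and by $(x_2,x_1,z)$, breaking remaining ties by arrival time. For distinct score vectors, $x\le x'$ holds coordinatewise exactly when $x$ comes first in both orders. Assign columns increasingly in the first order and rows decreasingly in the second. Give each sample's cell the weight $z$. The sets of samples below paths are then exactly the sets that are upward closed for the intersection of the two orders.

An optimal set never splits a group of samples with equal scores. A split group contributes a proper suffix. If the smallest loss in this suffix is positive, removing the suffix is better. Otherwise all omitted losses in the group are negative, and adding them is better. Both changes keep the set upward closed.

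To classify a point, take the column of the last sample not after it in the first order. Likewise take the row of the last sample not after it in the second order. In these comparisons only scores are used. Output $1$ if both samples exist and the resulting cell is below the path. This mapping is monotone and agrees with the optimal set on the samples.

Finally, list labeling [20] stores an ordered list of up to $2N$ items in $O(N)$ positions, with $O(\log^2N)$ amortized moves per insertion. We apply it to both orders. Deleted samples remain as placeholders, and the lists are rebuilt after every $N$ operations. ∎

## III. Optimal Staircases Share Their Parts

### A. Drops and Corridors

In Sections III and IV, weights may lie in any totally ordered abelian group. A *block* is a dyadic interval of heights. Each height lies in $\lambda=1+\log_2n$ blocks.

**Definition 3.** Fix columns $1,\dots,e$. A *run* consists of weights on these columns and a start height $a$. For $j\ge a$, let $F(j)$ be the minimum cost of a path with all heights in $[a,j]$.

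The pointwise maximum and minimum of two paths satisfy

$$\mathrm{cost}(P\vee Q)+\mathrm{cost}(P\wedge Q)=\mathrm{cost}(P)+\mathrm{cost}(Q).\tag{1}$$

Hence $F(j)$ has a pointwise highest minimizer $P_j$, and $P_{j-1}\le P_j$. Moreover,

$$P_j(i)<P_j(i+1)\ \Longrightarrow\ w(i,P_j(i)+1)>0,\tag{2}$$

since otherwise $P_j(i)$ could be raised.

**Definition 4.** For $j>a$, the *drop* at $j$ is $\Delta(j)=F(j-1)-F(j)\ge0$. The *corridor* $K(j)$ is the set of cells below $P_j$ but not below $P_{j-1}$. For a block $I$, let $K(I)=\bigcup_{j\in I}K(j)$.

The corridors of a run are disjoint, and $K(j)$ has total weight $-\Delta(j)$. When $a=0$, we put $P_{-1}=P_0$, so that $F(-1)=F(0)=0$ and $\Delta(0)=0$.

**Lemma 3.** Let $a=0$. The drops on a block $I=[l,h]$ are determined by the nonzero cells of $K(I)$ and their weights.

*Proof.* Call a set of nonzero cells *closed* if, with $(i,r)$, it contains every nonzero cell $(i',r')$ with $i\le i'\le e$ and $r'\le r$. Then $F(j)$ is the minimum weight of a closed set within rows at most $j$.

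Let $U_j$ be the set of nonzero cells below $P_j$, and let $V=U_h\setminus U_{l-1}$. If $S$ is closed relative to $V$, then $U_{l-1}\cup S$ is closed. For $j\in I$, the set $U_j\setminus U_{l-1}$ is such an $S$. Thus $F(j)-F(l-1)$ is the minimum weight of a relatively closed $S\subseteq V$ within rows at most $j$. ∎

### B. Comparing Two Runs

**Lemma 4.** Consider two runs with start height $0$ whose weights agree outside a set $\mathcal U$. If neither $K(I)$ nor $K'(I)$ meets $\mathcal U$, then $\Delta\le\Delta'$ throughout $I$, or $\Delta\ge\Delta'$ throughout $I$.

*Proof.* Let $I=[l,h]$. All of $P_{l-1},\dots,P_h$ have the same subset $H\subseteq\mathcal U$ below them. Define $H'$ likewise for the second run. If $H=H'$, the two cost functions differ by one constant on all these paths. Then $F-F'$ is constant on $[l-1,h]$, and the drops agree.

Otherwise, let $i$ be the last column in which $H$ and $H'$ differ. By symmetry, assume that it contains a cell of $H'\setminus H$. Fix $j\in I$ with $j\ge1$, and put $P=P_j$ and $P'=P'_{j-1}$. Then $P(i)<P'(i)$.

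In the columns after $i$, replace $P$ by $P\wedge P'$ and replace $P'$ by $P\vee P'$. We obtain paths with heights at most $j-1$ and $j$, respectively. The cells transferred from the first path to the second avoid $\mathcal U$, by the choice of $i$. They therefore have the same total weight $E$ in both runs. Hence

$$F(j-1)\le F(j)-E,\qquad F'(j)\le F'(j-1)+E,$$

which gives $\Delta(j)\le-E\le\Delta'(j)$. ∎

### C. Counting the Distinct Drops

**Theorem 1.** Consider any family of runs on the same columns. Suppose that:

1. their weights agree outside a set $\mathcal U$;
2. all their nonzero cells lie in a common set $\mathcal O$ of $s$ cells;
3. their start heights take at most $\sigma$ values.

Then at most $(2s+\sigma)\lambda$ distinct pairs $(j,\Delta(j))$ occur with $\Delta(j)\ne0$ and $K(j)\cap\mathcal U=\emptyset$.

*Proof.* Take such a pair, and write $P=P_{j-1}$ and $Q=P_j$. A *door* for it is a triple $(i,I,J)$ of a column, a block and an interval $J\subseteq I$ with the following properties.

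- **(D1)** $P(i)$ and $Q(i)$ lie in $J$, in the lower and the upper half of $I$, respectively.
- **(D2)** $K(j)$ contains no cell of $\mathcal O$ before column $i$.
- **(D3)** On columns $i,\dots,e$, the path $Q$ is the highest optimal path among those that begin in $J$ and stay at most $j$. The same holds for $P$ with $j-1$.

*Step 1: every pair has a door from a fixed set of $(2s+\sigma)\lambda$ triples.*

Let $i_0$ be the first column in which $P$ and $Q$ differ. Let $c$ be their common height in column $i_0-1$, with $c=a$ if $i_0=1$. Let $I$ be the smallest block containing $P(i_0)$ and $Q(i_0)$.

If $c\in I$, take $(i_0,I,I\cap[c,n))$. Any path beginning in this interval can be appended to the common prefix, which gives (D3). Either $i_0=1$ and $c$ is a start height, or $(i_0-1,c+1)\in\mathcal O$ by (2) applied to $Q$. So at most $(s+\sigma)\lambda$ triples arise in this way.

Otherwise $c<\min I$. Let $i\ge i_0$ be the first column that contains a cell $(i,r)\in\mathcal O$ with $r-1\in I$. By (2), both paths stay level from $i_0$ through $i$. Their corridor contains no cell of $\mathcal O$ before column $i$. The column exists, because otherwise $\Delta(j)=0$.

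Take $(i,I,I)$. In columns $i_0,\dots,i-1$, all heights in $I$ have the same cost. Any path beginning in $I$ can therefore be extended backwards, by a level segment and the common prefix, at the cost that $P$ and $Q$ pay there. This gives (D3). At most $s\lambda$ triples arise in this way.

*Step 2: a triple is a door for at most one pair.*

Suppose that $(P,Q,j)$ and $(P',Q',j')$ share the door $(i,I,J)$. Restrict all paths to columns $i,\dots,e$. Put $P(e+1)=j-1$ and $P'(e+1)=j'-1$. We claim that

$$P'(t+1)<Q(t)\quad\text{and}\quad P(t+1)<Q'(t)\qquad(i\le t\le e).\tag{3}$$

Otherwise let $t$ be the first failure, say $P'(t+1)\ge Q(t)$. By (D1) and the minimality of $t$, we have $P'<Q$ and $P<Q'$ in columns $i,\dots,t$. Every cell between $P'$ and $Q$ in these columns thus lies in one of the two corridors. These cells avoid $\mathcal U$, so their total weight $E$ is the same in both runs.

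Lowering $Q$ to $P'$ on these columns is feasible in (D3), so $E\le0$. Raising $P'$ to $Q$ on these columns is also feasible, because $Q(t)\le P'(t+1)$. Since $P'$ is the highest optimal path, $E>0$. This contradiction proves (3).

At $t=e$, (3) gives $j'-1<j$ and $j-1<j'$, so $j=j'$. By (3) and (D1), the cells below $P'$ but not below $P$ lie in $K(j)$. Their total weight $E'$ is therefore the same in both runs. Comparing $P'$ with $P\wedge P'$ gives $E'\le0$. Then $P\vee P'$ is optimal in the first run, so $P'\le P$. By symmetry, $P=P'$.

The cells below $Q'$ but not below $Q$ lie in $K'(j)$, and the same argument gives $Q=Q'$. By (D2), the two drops are equal. ∎

## IV. Recursive Merger of Slabs

### A. A Small Summary of a Slab

**Definition 5.** A *slab* is a set of consecutive columns. For $a\le b$, let $M(a,b)$ be the minimum cost of a path in the slab with heights in $[a,b]$. A *table* for the slab returns any $M(a,b)$ in $O(\log^2n)$ time.

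By (1), the mixed differences

$$D(a,b)=M(a-1,b)+M(a,b-1)-M(a-1,b-1)-M(a,b),\qquad 1\le a<b,$$

are nonnegative.

**Lemma 5.** If the slab has $s\ge1$ nonzero cells, then $D$ has $O(s\lambda)$ nonzero entries. A table can be built from $\tilde O(s)$ evaluations of $M$ in $\tilde O(s)$ further time.

*Proof.* Call a row active if it contains a nonzero cell of the slab. If row $b$ is inactive, then $M(a,b)=M(a,b-1)$. If row $a$ is inactive, then $M(a-1,b)=M(a,b)$.

For fixed $b$, the drop $M(a,b-1)-M(a,b)$ is nonnegative and nondecreasing in $a$. Its increments are the entries $D(a,b)$. Apply Theorem 1 with $\mathcal U=\emptyset$, taking $0$ and the active rows as start heights. This bounds the total number of nonzero increments by $O(s\lambda)$. We find them by bisection, separately for each active $b$.

With $g(b)=M(b-1,b)-M(b-1,b-1)$, telescoping gives

$$M(a,b)=M(a,a)+\sum_{a<b'\le b}g(b')+\sum_{a<a'<b'\le b}D(a',b').$$

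The first two terms are prefix sums over the active rows. The last is a query to a static two-dimensional range-sum tree. ∎

### B. Routing

**Definition 6.** A *profile* on a block $I$ is a nonincreasing function $\varphi$ on $I$, up to an additive constant. For $b\ge\max I$, its *turn* is the half of $I$ that contains the largest minimizer of $\varphi(y)+M(y,b)$ over $y\in I$. The profile is *routed* for the slab if its turns, and those of its restrictions to sub-blocks, can be looked up in $\tilde O(1)$ time.

For a routed profile, we find the largest minimizer in $\tilde O(1)$ time by following the turns. All profiles below can be evaluated and restricted to a half in $\tilde O(1)$ time. All lists have length polynomial in $n$ and support binary search.

**Lemma 6.** Suppose we have a table for a slab with $s\ge1$ nonzero cells.

(a) A profile whose two halves are routed can be routed in $\tilde O(1)$ time.

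(b) Suppose each block has a list of profiles whose drops are pointwise nondecreasing along the list. Suppose also that the halves of every listed profile are listed. Then all listed profiles can be routed together in $\tilde O(s)$ time.

*Proof.* Adding a nonincreasing function to an objective cannot decrease its largest minimizer. Since $D\ge0$, increasing $b$ adds such a function. Moving forward in a list does too. So the turn is monotone in $b$ and along the list. Once the halves are routed, a single turn is computed by comparing their two minima.

For (a), find by binary search the first $b$ whose turn is the upper half, and store it.

For (b), if $I$ contains no pair $r-1,r$ with $r$ active, then $M(\cdot,b)$ is constant on $I$. The turn is then always the upper half. We process the at most $s\lambda$ other blocks from small to large.

For such a block, $M(\min I,b)-M(\max I,b)$ is nondecreasing in $b$. Its increments are sums of entries $D(r,b)$ with $r\in I$. On an interval of $b$ where it is constant, these entries vanish, so $M(\cdot,b)$ changes on $I$ only by constants. We find these intervals by bisection. By Lemma 5, there are $O(s\lambda^2)$ of them over all blocks.

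For each interval, find by binary search the first listed profile whose turn is the upper half. Store its sort key, or infinity if there is none. A lookup locates the interval of $b$ and compares two keys. ∎

The time in (b) depends only logarithmically on the number of profiles. This will let us keep many old partial solutions when a slab changes.

### C. Batch Optimization

**Theorem 2.** A table for a slab with $m$ columns and $s$ nonzero cells can be built in $\tilde O(m+s)$ time. Given $a\le b$, we can then evaluate a fixed path attaining $M(a,b)$ at any column in $\tilde O(1)$ time.

*Proof.* For one column, $M(a,b)$ is a range minimum of prefix sums, and Lemma 5 applies. Otherwise build tables $M_L$ and $M_R$ for the two halves of the slab. We have

$$M(a,b)=\min_{a\le y\le b}\ M_L(a,y)+M_R(y,b).$$

For each block $I$, the profiles $M_L(a,\cdot)$ with $a=0,\dots,\min I$ form an implicit list as in Lemma 6(b). Route these lists for the right half. Since $[a,b]$ is a union of at most $2\lambda$ blocks, we obtain $M(a,b)$ and its largest minimizing $y$ in $\tilde O(1)$ time. Lemma 5 now builds the table.

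Each level of the recursion takes $\tilde O(m+s)$ time. To evaluate the path at a column, follow the minimizing $y$ down the recursion. ∎

## V. Sequential Update in Sublinear Time

Divide the grid into $k$ slabs of equal width, with matrices $M_1,\dots,M_k$. Let $F_i$ be the function of Definition 3 for the first $i$ slabs, with start height $0$. Then $F_0=0$ and

$$F_i(b)=\min_{y\le b}\ F_{i-1}(y)+M_i(y,b).\tag{4}$$

We store each of $F_0,\dots,F_{k-1}$ as a binary tree over the blocks. The node for $I$ represents the drops on $I$. It holds their sum, called its *key*, and pointers to the nodes for the two halves. A node always uses the routing information that was computed for it most recently.

If the tree of $F_{i-1}$ is routed for slab $i$, then (4) can be evaluated in $\tilde O(1)$ time. If this holds for all $i$, we obtain the minimum loss $F_k(n-1)$. Tracing (4) backwards takes $\tilde O(k)$ time. After that, Theorem 2 evaluates an optimal path at any column in $\tilde O(1)$ time. So it suffices to maintain the tables and the routed trees.

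### A. Bounded Integer Losses

**Lemma 7.** With integer weights, changing one weight by at most $W$ changes at most $W$ drops of each $F_i$. The change of $F_i$ is a monotone function of the height.

*Proof.* By symmetry, suppose the weight is lowered, turning $F$ into $F'$. Take a minimizer $P$ for $F(j)$ and a minimizer $P'$ for $F'(j-1)$. Replacing them by $P\wedge P'$ and $P\vee P'$ transfers cells to the run with the smaller weights. Thus

$$F(j-1)+F'(j)\le F(j)+F'(j-1),$$

that is, $\Delta(j)\le\Delta'(j)$. Since $0\le F-F'\le W$, the integers $\Delta'(j)-\Delta(j)$ sum to at most $W$. ∎

**Theorem 3.** For two scores and integer losses in $[-W,W]$, where $1\le W\le N$, there is a deterministic algorithm with $\tilde O(\sqrt{WN})$ amortized time per operation and $\tilde O(1)$ time per evaluation.

*Proof.* When a cell of slab $i$ changes, rebuild its table. Route the tree of $F_{i-1}$ by Lemma 6(b), with lists of length one. This takes $\tilde O(n/k)$ time.

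Then process $F_i,F_{i+1},\dots$ in order. By Lemma 7, we can find the changed drops by bisection, comparing (4) with the old tree. Replace the $O(W\lambda)$ affected nodes and route them by Lemma 6(a).

The total is $\tilde O(n/k+kW)$, and we choose $k=\Theta(\sqrt{n/W})$. The initialization takes $\tilde O(nk)$ time, which is absorbed since $T\ge N$. ∎

### B. General Linear Losses

With real losses, one update can change all $n$ drops. We therefore keep old nodes and reuse them.

Choose $k=\Theta(n^{1/4})$, and work in *phases* of $u=\lceil\sqrt n\,\rceil$ cell updates. A cell is *marked* once it has been updated in the current phase. The state after each update is a *version*.

We use weights in $\mathbb R\times\mathbb Z\times\mathbb Z$, ordered lexicographically:

- At the start of a phase, a cell with loss $z\ne0$ receives the weight $(z,0,-\rho)$. All other cells have weight zero.
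- An update that sets the loss of a cell to $z$ assigns the weight $(z,-1,-\rho)$, even when $z=0$.

Each assignment draws an independent *tag* $\rho$, uniformly from $\{1,\dots,\lceil T^c/\eta\rceil\}$. Here $\eta$ is the allowed failure probability and $c$ is a sufficiently large constant.

The added coordinates are nonpositive. Hence the highest optimal paths are the same as for the real losses alone, and the corridors do not depend on the tags. The key of a block $I$ is minus the weight of $K(I)$, so its second coordinate counts the marked cells in $K(I)$. We call $I$ *clean* if this count is zero.

For each $i$ and each block $I$, we keep a *library* of nodes, sorted by key. The tree of $F_i$ is constructed by calling the following procedure on the largest block.

**Build$(I)$**, where $I=[l,h]$:

1. Compute the key $F_i(l-1)-F_i(h)$ from (4), or use $F_0=0$.
2. If $I$ is clean and its library contains a node with this key, return that node.
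3. Otherwise call Build on the two halves, if any. Create a node and route it for slab $i+1$ by Lemma 6(a).
4. If $I$ is clean, insert the node into its library. While it has a neighbor whose drops are not pointwise comparable with its own, evict that neighbor. With an evicted node, evict all library nodes that have it as a descendant.
5. Return the new node.

**Update** of a cell in slab $i$:

1. Assign the new weight and rebuild the table of slab $i$ by Theorem 2.
2. Route all libraries of $F_{i-1}$ for this table by Lemma 6(b).
3. Build the trees of $F_0,\dots,F_{k-1}$ in order.

At the start of a phase, we empty the libraries, rebuild all tables and build all trees.

### C. Working Example

Take three columns, with $w(1,2)=-3$, $w(2,3)=-2$ and $w(3,1)=\zeta$. Suppose that $\zeta$ is updated repeatedly. We show only the real coordinate.

- For $0<\zeta\le3$, the drops at heights $1,2,3$ are $(0,\,3-\zeta,\,2)$. The updated cell lies in $K(2)$.
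- For $3<\zeta\le5$, they are $(0,\,0,\,5-\zeta)$. The updated cell lies in $K(3)$.

Infinitely many drops occur, but only one nonzero drop, $\Delta(3)=2$, has a corridor that avoids the updated cell. Its node is created once and is then found in the library.

### D. Complexity Analysis

**Lemma 8.** With probability at least $1-\eta$, the following holds in every phase and for every $F_i$. Whenever a block has the same key in two versions, it has the same drops in both.

*Proof.* The third coordinate of the key is the sum of the tags of the assignments in force in $K(I)$. These sets of assignments do not depend on the tags. Two different sets have equal sums with probability at most $\eta/T^c$. The number of pairs to consider is polynomial in $T$, so a union bound applies. Equal sets give equal drops by Lemma 3. ∎

From now on we assume this event.

**Lemma 9.** Build returns a correct routed tree. Between insertions, each library is pointwise ordered by its keys, and the children of library nodes are library nodes. The comparison in step 4 takes constant time.

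*Proof.* We use induction over the steps of the algorithm. Lemma 8 justifies step 2 of Build.

The halves of a clean block are clean, so the children of an inserted node are in their libraries. They have not been evicted in the meantime: an insertion at a block evicts nodes only at that block and at blocks containing it. For the same reason, no completed part of the current tree is evicted.

Since the children's libraries are ordered, two nodes are compared by comparing the keys of their left children and of their right children. Leaves are always comparable. When step 4 ends, the new node is comparable with both neighbors, so the library is ordered by transitivity. Evicting ancestors preserves the property of the children.

Thus Lemma 6(b) applies in step 2 of Update. It routes every node that is in a library at that time. Every node created later is routed by Lemma 6(a). ∎

**Lemma 10.** For each $F_i$, a phase creates $O(n\lambda^2+u^2\lambda)$ nodes.

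*Proof.* Let $\mathcal U$ be the set of all cells marked by the end of the phase, so $|\mathcal U|\le u$. Call a pair of a version and a block $I$ *safe* if $K(I)$ avoids $\mathcal U$ in that version. The corridors of one version are disjoint, so each version has at most $u\lambda$ unsafe blocks. These account for $O(u^2\lambda)$ nodes.

A node created at a safe pair is clean and enters its library. We claim that it is never evicted. Its descendants also represent safe pairs of that version. Suppose a clean node is inserted later at the block of the node or of a descendant. Both corridors avoid every cell marked by that time, and the two versions agree outside those cells. By Lemma 4, the two nodes are comparable. So neither the node nor any descendant is evicted as a neighbor, which proves the claim.

Consequently, the nodes created at safe pairs for a block $I$ have distinct drop vectors. By Lemma 4, these vectors form a chain. Let $\nu_j$ count the distinct nonzero values of $\Delta(j)$ whose corridors avoid $\mathcal U$. Each step of the chain increases some coordinate, so the chain has at most $1+\sum_{j\in I}\nu_j$ members.

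Theorem 1, with $s\le n+u$ and $\sigma=1$, gives $\sum_j\nu_j=O(n\lambda)$. Summing over the blocks gives $O(n\lambda^2)$. ∎

**Theorem 4.** For two scores and arbitrary real losses, with probability at least $1-\eta$, the algorithm answers correctly throughout. It takes $\tilde O(N^{3/4})$ amortized time per operation and $\tilde O(1)$ time per evaluation.

*Proof.* Correctness follows from Lemma 9.

A slab has at most $n/k+u$ nonzero cells. So steps 1 and 2 of Update take $\tilde O(n/k+u)$ time.

Every call to Build is a root call or is made by a call that creates a node. Apart from evictions, each call takes $\tilde O(1)$ time. Using parent pointers, we charge each eviction to the creation of the evicted node.

By Lemma 10, a phase therefore takes

$$\tilde O\big(u(n/k+u)+k(n+u^2)\big)$$

time, including its initialization. Dividing by $u$ gives $\tilde O(n/k+k\sqrt n)=\tilde O(n^{3/4})$ per cell update. An incomplete last phase is absorbed since $T\ge N$. Lemma 2 completes the proof. ∎

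### E. Extension to Convex Losses and Increasing Subsequences

Real weights also allow us to fit probabilities, for example under the squared or logarithmic loss. We use the standard decomposition into thresholds [21].

**Corollary 1.** Restrict $C$ to values $q_0<\dots<q_L$, and let each sample have a convex loss $\ell$ that is finite at these values. An optimal monotone mapping of two scores can be maintained in $\tilde O(LN^{3/4})$ amortized time.

*Proof.* For $t=1,\dots,L$, maintain an optimal hard mapping $C_t$ for the losses

$$z^t=\frac{\ell(q_t)-\ell(q_{t-1})}{q_t-q_{t-1}}.$$

Up to a constant, the loss of any feasible $C$ is the sum over $t$ of $(q_t-q_{t-1})$ times the $z^t$-loss of $\mathbf 1[C\ge q_t]$. The optima of the $L$ subproblems thus give a lower bound.

Our algorithm returns the highest optimal path, because it always takes the largest minimizer. So $C_t$ selects the largest optimal set of samples. To keep the $L$ mappings on the same samples, we retain samples with $z^t=0$; largest optimal sets do not split equal scores in that case either. By convexity, $z^t$ is nondecreasing in $t$. For the sets $S_t$ selected by $C_t$, passing to $S_t\cup S_{t+1}$ and $S_t\cap S_{t+1}$ therefore does not increase the sum of the two unscaled losses. Hence $S_{t+1}\subseteq S_t$. The monotone mapping $C(x)=q_{\sum_tC_t(x)}$ then attains the lower bound. ∎

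**Corollary 2.** Consider a sequence of distinct values with positive real weights, under insertions and deletions. The weight of a heaviest increasing subsequence can be maintained in $\tilde O(N^{3/4})$ amortized time.

*Proof.* Use list labeling to give each entry a position label $i$ and a value label $r$. For an entry of weight $v$, put $+v$ in cell $(2i-1,2r)$ and $-v$ in cell $(2i,2r-1)$. The pair contributes $-v$ if $P(2i-1)\le2r-1\le P(2i)$, and $0$ otherwise. A set of entries can satisfy these conditions together exactly when it is increasing. The minimum cost is thus the negative of the desired weight. ∎

This reduction also transfers the lower bound of [12]. Under the APSP conjecture, two scores with general losses do not admit $O(N^{1/2-\epsilon})$ time per operation for any $\epsilon>0$.

## VI. Three Scores Require Almost Linear Time

**Assumption 2 (Orthogonal Vectors).** For every $\epsilon>0$ there is a constant $c$ with the following property. No randomized algorithm decides in $O(R^{2-\epsilon})$ time whether two lists of $R$ vectors in $\{0,1\}^{B}$, where $B=\lceil c\log R\rceil$, contain an orthogonal pair.

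This follows from the randomized Strong Exponential Time Hypothesis [22]. Its use for dynamic problems follows [23].

**Theorem 5.** Under Assumption 2, for every $d\ge3$ and $\epsilon>0$, no algorithm maintains the minimum loss in $O(N^{1-\epsilon})$ amortized time. This holds even with insertions only and integer losses of size $O(N)$.

*Proof.* Let $d=3$; further scores can be held constant. Append $B$ zeros to each vector $a_1,\dots,a_R$ of the first list. Append its complement to each vector $q$ of the second list. Inner products are unchanged, and each $q$ now has exactly $B$ ones. Put $a_{R+1}=0$.

For $1\le i\le2B$ and $1\le j\le R$, insert:

- an *item* at $(i,-i,j)$ with loss $a_j(i)-a_{j+1}(i)-2$, which is negative;
- a *ruler* at $(2B,0,j)$ with loss $2B$.

Insert one more sample at $(2B,0,R)$ with loss $-B$.

To process $q$, set the total loss at the *gate* $(i,-i,R+1)$ to $0$ if $q(i)=1$, and to $2R+1$ otherwise. This takes $O(B)$ insertions, because an earlier loss can be cancelled by inserting its negative.

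By Lemma 1, it suffices to consider upward closed sets. Selecting item $(i,j)$ forces exactly the later items of group $i$, gate $i$, and the rulers from $j$ onward. A set with no ruler has no item, so its loss is nonnegative.

Suppose instead that the first selected ruler is $J$. It is then best to take, from each group, either nothing or all items with $j\ge J$. These items have total loss

$$a_J(i)-2(R-J+1)\in[-2R,-1].$$

So they are taken exactly when $q(i)=1$. The resulting loss is

$$-B+2B(R-J+1)+\sum_{i:\,q(i)=1}\big(a_J(i)-2(R-J+1)\big)=\langle a_J,q\rangle-B\le0.$$

The minimum loss equals $-B$ exactly when $q$ is orthogonal to some $a_J$.

Processing all vectors $q$ takes $N=O(R\log R)$ insertions in total. An amortized time of $O(N^{1-\epsilon})$ would therefore contradict Assumption 2. ∎

## VII. Conclusion

We have studied exact sequential calibration from several scores under general linear losses. With two scores, optimal staircases contain few distinct parts across updates, and reusing these parts gives $\tilde O(N^{3/4})$ amortized time. With three scores, recomputation is essentially optimal under the Orthogonal Vectors hypothesis. The exact exponent for two scores, a deterministic algorithm for real losses, and the unweighted three-score problem remain open.
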